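# Age of the Weights in Reweighted $l_1$-norm Penalized LMS and Its Effect on the Oracle Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The reweighted $l_1$-norm penalized least mean square (LMS) algorithm of Taheri and Vorobyov computes its weights from the previous channel estimate rather than the current one. We ask whether the age of the weights matters. For small step sizes, we find the smallest normalized penalty $\kappa$ that suppresses the zero taps completely, so that the excess mean square error (MSE) equals that of the oracle LMS to leading order. The threshold is $1$ for fresh weights, including those that are one step old. It is $e^{-\gamma}\approx0.5615$, where $\gamma$ is Euler's constant, if the weights are held for a time comparable to the LMS time constant. It is $0$ if they are delayed by such a time. For fresh weights, the leading term of the excess MSE is also found in closed form. The proofs cover a tapped delay line with correlated binary input and use neither the independence assumption nor a Gaussian model of the coefficient errors.

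**Keywords:** Channel estimation, Delay, Least mean square (LMS), Oracle performance, Sparsity.

## 1. Introduction

The excess MSE of the LMS algorithm grows in proportion to the number $N$ of adapted taps. If only $S$ taps of the channel are nonzero, an oracle that knows their positions replaces $N$ by $S$. Sparsity-aware LMS algorithms try to approach this performance by attracting small coefficients to zero.

The reweighted zero-attracting LMS (RZA-LMS) of [2] divides the attraction by a constant plus the current magnitude of the tap. Following the reweighting idea of [3], Taheri and Vorobyov [1] use the magnitude from the previous step, which makes each instantaneous cost convex. Up to a change of parameters, this delay is the only difference between the two updates. The excess MSE expression in [1] contains expectations that are left unevaluated, so it does not show what the delay does.

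Other analyses rely on simplifying models. Conditions for outperforming LMS are given in [4]. The $l_0$- and $l_1$-penalized algorithms are studied in [5], [6] under the independence assumption and with Gaussian coefficient errors. A model for tuning RZA-LMS is developed in [7]. The recent analysis in [8] treats the penalty weights as independent of the error and lists the removal of this assumption as open. Oracle performance is derived in [9] for a different algorithm, assuming that it has identified the support. To our knowledge, neither a sharp oracle threshold for reweighted LMS nor its dependence on the age of the weights has been obtained.

In this paper, we determine the threshold for three ways of aging the weights. The dependence between the weights and the error is what makes the three answers differ. Several ingredients are classical. The threshold $1$ is the familiar critical strength of a drift proportional to $1/x$ [10]. Held weights lead to a random multiplicative recursion of the type studied by Kesten [11]. Our pathwise bounds adapt Lindley's formula [12].

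Section 2 gives the model and Section 3 the algorithm. Section 4 contains the theorems and their proofs. Section 5 gives examples, and Section 6 concludes.

## 2. System Model and Preliminaries

### 2.1. Standard and oracle LMS

The channel $\mathbf w\in\mathbb R^N$ has $S$ nonzero entries, called active taps. The others are zero taps. The regressor is $\mathbf x_k=[x_k,\dots,x_{k-N+1}]^T$ and the estimate is $\mathbf w_k$, with $\mathbf w_0=\mathbf 0$. Put $\mathbf v_k=\mathbf w_k-\mathbf w$ and $e_k=n_k-\mathbf v_k^T\mathbf x_k$. We assume the following.

**(A1)** The noise samples $n_k$ are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, and independent of the input.

**(A2)** The input takes the values $\pm1$. As $L\to\infty$, the matrix $L^{-1}\sum_{j=k}^{k+L-1}E[\mathbf x_j\mathbf x_j^T\mid x_l,\ l\le k]$ converges to a positive definite matrix $\mathbf R$, uniformly in $k$ and in the outcome.

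The i.i.d. binary training sequence of [1] satisfies (A2). So do periodic pilots and sequences driven by an irreducible finite Markov chain, provided that $\mathbf R$ is nonsingular.

Write $\langle Z_k\rangle=\lim_n n^{-1}\sum_{k<n}EZ_k$. The limit is taken along any sequence of horizons on which the averages concerned converge, so our results hold for upper and lower limits alike. For step size $\mu$, define the excess MSE and the effective number of taps by
$$\xi=\langle(\mathbf v_k^T\mathbf x_k)^2\rangle,\qquad N_{\rm eff}=\frac{2\xi}{\mu\sigma^2}.$$
As $\mu\to0$, $N_{\rm eff}$ tends to $N$ for the standard LMS and to $S$ for the oracle LMS. Both facts follow from (6) below with the penalty removed.

### 2.2. Facts on Brownian motion

Let $B$ be a standard Brownian motion, let $M(\alpha)=\max_{0\le t\le\ell}(B_t-\alpha t)$, and let $\phi$ be the $\mathcal N(0,\ell)$ density. We use three standard facts [13, Ch. 2–3].

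**(B1)** For $y>0$ and $z\le y$,
$$P(M(\alpha)\le y,\ B_\ell-\alpha\ell\in dz)=e^{-\alpha z-\alpha^2\ell/2}[\phi(z)-\phi(2y-z)]\,dz.$$

**(B2)** For $\alpha>0$, $M(\alpha)$ increases as $\ell\to\infty$ to an exponential variable of rate $2\alpha$. Integrating (B1) also gives $P(M(\alpha)\le y)\le y(\ell^{-1/2}+2\alpha)$.

**(B3)** For $\Lambda(t)=\max_{s\le t}[B_t-B_s+K(t-s)]$ and $h>0$, we have $\int_0^h dt/\Lambda(t)=\infty$ almost surely. Indeed, by the theorems of Girsanov and Lévy, the law of $\Lambda$ on $[0,h]$ is equivalent to that of $|B|$. The local time of $B$ is continuous in the level and positive at level zero.

## 3. Reweighted $l_1$-norm Penalized LMS Algorithm with Aged Weights

We study the update
$$\mathbf w_{k+1}=\mathbf w_k+\mu e_k\mathbf x_k-\rho\,\frac{\operatorname{sgn}(\mathbf w_k)}{\epsilon+|\mathbf w_{\tau(k)}|},\tag{1}$$
with componentwise operations and a deterministic schedule $0\le\tau(k)\le k$. RZA-LMS has $\tau(k)=k$, and [1] has $\tau(k)=k-1$. We let $\mu\to0$ with
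$$\rho=\tfrac12\kappa\mu^2\sigma^2,\qquad \mu^\nu\le\epsilon=o(\sqrt\mu),\tag{2}$$
where $\kappa>0$ and $\nu<1$ are fixed, as are the channel and the signal statistics. Thus $\epsilon$ is larger than one update but smaller than the usual LMS fluctuation. For a fixed $c_0>0$, we distinguish three schedules.

- **Fresh weights:** $k-\tau(k)\le d$ for all $k$, with $d=o(\epsilon^2/\mu^2)$. This includes every fixed delay.
- **Held weights:** $\tau(k)=T\lfloor k/T\rfloor$, with $\mu T\ge c_0$.
- **Delayed weights:** $\tau(k)=\max(k-d,0)$, with $\mu d\ge c_0$.

By rescaling, take $\sigma=1$. Put
$$\mathbf u_k=\mathbf v_k/\sqrt\mu,\qquad \delta=\epsilon/\sqrt\mu\to0,\qquad \lambda=\mu/\delta^2\to0.$$
Then (1) becomes
$$\mathbf u_{k+1}=\mathbf u_k+\sqrt\mu\,n_k\mathbf x_k+\mu\mathbf b_k-\mu\mathbf g_k,\tag{3}$$
where
$$\mathbf b_k=-\mathbf x_k\mathbf x_k^T\mathbf u_k,\qquad \mathbf g_k=\frac\kappa2\,\frac{\operatorname{sgn}(\mathbf w_k)}{\delta+|\mathbf w_{\tau(k)}|/\sqrt\mu}.$$
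Every entry of $\mathbf g_k$ is at most $\kappa/(2\delta)$ in magnitude. For an active tap, considering whether $|v_i|\le|w_i|/2$ gives $1/(\epsilon+|w_i+v_i|)\le(2/|w_i|)(1+|v_i|/\epsilon)$. Hence the active part of $\mathbf g_k$ satisfies
$$\|\mathbf g_k^A\|\le C\big(\sqrt\mu+\sqrt\lambda\,\|\mathbf u_{\tau(k)}\|\big).\tag{4}$$
Throughout, $c$ and $C$ denote positive constants independent of $\mu$ and of time. Let $\mathcal F_k$ be generated by $x_j$, $j\le k$, and $n_j$, $j<k$.

## 4. Convergence Study

### 4.1. Boundedness and the excess MSE balance

**Lemma 1.** *For all small $\mu$, $\limsup_kE\|\mathbf u_k\|^6\le C$.*

*Proof.* On zero taps, $u_{k,i}g_{k,i}\ge0$. Also $\mu\|\mathbf g_k\|\le C\sqrt\mu$. Expanding the sixth power in (3) therefore gives
$$\begin{aligned}E[\|\mathbf u_{k+1}\|^6\mid\mathcal F_k]\le{}&(1+C\mu^2)\|\mathbf u_k\|^6-6\mu\|\mathbf u_k\|^4(\mathbf x_k^T\mathbf u_k)^2\\&+6\mu\|\mathbf u_k\|^5\|\mathbf g_k^A\|+C\mu(1+\|\mathbf u_k\|^4).\end{aligned}$$
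Fix $L$ so that the matrix in (A2) is at least $\mathbf R/2$, and sum over $L$ steps. Put $m_k=E\|\mathbf u_k\|^6$. For $k\le j\le k+L$, the $L^6$ norm of $\mathbf u_j-\mathbf u_k$ is at most $C(\sqrt\mu+\mu m_k^{1/6})$. Replacing $\mathbf u_j$ by $\mathbf u_k$ in the negative terms thus costs $C\mu^{3/2}(1+m_k)$. By (A2) and Young's inequality,
$$m_{k+L}\le(1-c\mu)m_k+C\mu+C\mu\sum_{j=k}^{k+L-1}E\|\mathbf g_j^A\|^6.$$
Since $\|\mathbf g_j\|\le C/\delta$, the number $\bar m=\limsup m_k$ is finite. Now (4) and $\tau(k)\to\infty$ give $\bar m\le C+C\lambda^3\bar m$, which proves the lemma. ∎

From now on, all times considered, including the times $\tau(k)$, are so large that $m_k\le C$. Estimates are uniform over such times.

Squaring the $i$th entry of (3) and averaging gives
$$-\langle u_{k,i}b_{k,i}\rangle=\tfrac12-\langle u_{k,i}g_{k,i}\rangle+o(1).\tag{5}$$
The left sides sum to $\xi/\mu$. By (4), the penalty term is $o(1)$ on active taps. Consequently,
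$$N_{\rm eff}=S+\sum_{i:\,w_i=0}\big(1-2\langle u_{k,i}g_{k,i}\rangle\big)+o(1).\tag{6}$$

We say that a zero tap *collapses* if $\langle u_{k,i}^2\rangle\to0$. By Lemma 1, it suffices that $\langle\mathbf 1\{|u_{k,i}|>r\}\rangle\to0$ for every $r>0$. For a collapsing tap, the left side of (5) tends to zero by the Cauchy–Schwarz inequality. Such a tap contributes nothing to (6).

A *window of length $\ell$* is an interval $[k,k']$ with $k'-k=\ell/\mu$. We suppress rounding, which changes lengths by at most $\mu$. For such a window, put
$$H_k=1+\|\mathbf u_k\|+\mu\!\!\sum_{k\le j<k',\ \tau(j)<k}\!\!\|\mathbf u_{\tau(j)}\|,\qquad W=\max_{k\le j\le k'}\Big\|\sqrt\mu\sum_{l=k}^{j-1}n_l\mathbf x_l\Big\|_\infty.$$
The variable $H_k$ is $\mathcal F_k$-measurable and has bounded sixth moment. Each entry of the sum in $W$ is a Gaussian random walk, so $P(W>s\mid\mathcal F_k)\le2Ne^{-s^2/(2\ell)}$.

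**Lemma 2.** *If $\ell\le\ell_0=1/(16N)$ and $\mu$ is small, then $U=\max_{k\le j\le k'}\|\mathbf u_j\|_\infty\le4(H_k+W)$. Hence, on any window of fixed length, the maxima of $\|\mathbf u_j\|$ and $\|\mathbf b_j\|$ have bounded sixth moments.*

*Proof.* For a zero tap, start from its last sign change in the window, or from $k$ if there is none. The penalty increases the magnitude by at most $\mu\kappa/(2\delta)=o(1)$ at the sign change, and afterwards it points toward zero. For active taps, use (4). Since $\|\mathbf b_j\|_\infty\le NU$, we obtain
$$U\le H_k+2W+N\ell U+o(1)(H_k+U).$$
This gives the bound. Longer windows are covered by finitely many short ones. ∎

### 4.2. Behavior of a zero tap

Fix a zero tap $i$. Put
$$X_k=|u_{k,i}|,\qquad \beta_k=\operatorname{sgn}(u_{k,i})\,b_{k,i},\qquad a_k=\frac{\kappa}{2(\delta+X_{\tau(k)})}.$$
For $k\ge1$, $u_{k,i}\ne0$ almost surely. The variable $\operatorname{sgn}(u_{k,i})n_kx_{k-i+1}$ is then standard normal and independent of $\mathcal F_k$. By inserting independent Brownian bridges, and including the past bridges in $\mathcal F_k$, we can write
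$$X_{k+1}=|X_k+\Delta_k|,\qquad\Delta_k=B_{\mu(k+1)}-B_{\mu k}+\mu\beta_k-\mu a_k,\tag{7}$$
where the increments of $B$ after time $\mu k$ are independent of $\mathcal F_k$.

Call a window *regular* if, on each step, the oscillation of $B$ and $\mu(|\beta_j|+a_j)$ are both at most $\delta/2$. A window of fixed length is regular with probability $1-O(\mu)$. This follows from $\delta^2/\mu\ge\mu^{2\nu-2}$, $\mu a_j\le\kappa\lambda\delta/2$, and $P(\mu|\beta_j|>\delta/4)\le C\mu^3$.

Call $k$ a *visit* if $X_k\le\delta$, and put $D(j,k)=\sum_{l=j}^{k-1}\Delta_l$. In a regular window, every reflection in (7) produces a visit. Considering the last reflection gives
$$\max_{j\le l\le k}D(l,k)\le X_k\le\max\Big\{X_j+D(j,k),\ \delta+\max_{j\le l\le k}D(l,k)\Big\}.\tag{8}$$
Moreover, $X_j+D(j,k)\le0$ forces a visit in $(j,k]$.

**Lemma 3.** *Fix $\ell\le\ell_0$ and $H\ge1$. For every sufficiently small fixed $r>0$ and all small $\mu$, a window $[k,k']$ of length $\ell$ satisfies*
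$$P\big(\text{a visit occurs in }(k,k']\text{ and }X_{k'}\le2r\mid\mathcal F_k\big)\ge r^2\quad\text{on }\{H_k\le H\}.$$
*Moreover, $n$ nonoverlapping windows of length $\ell$ contain no visit with probability at most $\omega_n+o(1)$, where $\omega_n\to0$ as $n\to\infty$.*

*Proof.* Put $s^2=6\ell\log(1/r)$ and $K=4N(H+s)$. Outside conditional probability $2Nr^3+o(1)$, we have $W\le s$, $|\beta_j|\le K$, and a regular window.

Let $\tilde B_t=B_{\mu k'}-B_{\mu k'-t}$. By (8) and $a_j\ge0$, both conclusions then hold on the event
$$\max_{t\le\ell}(\tilde B_t+Kt)\le r,\qquad\tilde B_\ell+K\ell\le-H.$$
Integrating (B1) over $z\in[-H-1,-H]$ shows that this event has probability at least $c(H,\ell)\,r\,e^{-K(H+1)-K^2\ell/2}$. Here
$$K=O\big(\sqrt{\log(1/r)}\big),\qquad K^2\ell/2\le C(H)+\tfrac38\log(1/r).$$
For small $r$, the probability therefore exceeds $r^{3/2}$. This proves the first claim.

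Let $q_m$ be the probability of no visit in the first $m$ windows. Since $P(H_k>H)\le C/H$, the first claim gives $q_{m+1}\le q_m-r^2(q_m-C/H)$. Thus $q_n\le(1-r^2)^n+C/H$, and $H$ is arbitrary. ∎

### 4.3. Excess MSE for fresh weights

**Theorem 1.** *For fresh weights,*
$$N_{\rm eff}\longrightarrow S+(N-S)\max(1-\kappa,0).$$
*In particular, the algorithm of [1] and RZA-LMS have the same limit. If $S<N$, they attain the oracle value exactly when $\kappa\ge1$.*

*Proof.* Put $\chi_k=|X_k-X_{\tau(k)}|/\delta$. From (3), $E\chi_k\le C(\sqrt{\lambda d}+\lambda d)\to0$. Also,
$$\Big|a_kX_k-\frac\kappa2\frac{X_k}{\delta+X_k}\Big|\le\frac\kappa2\chi_k.\tag{9}$$

*Case $\kappa\le1$.* Take a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ below $1/3$ and to $1$ above $2/3$. Put $\psi(x)=\varphi(\log x/\log\delta)$. Let $f$ be even, with $f'(x)=x\psi(x)$ for $x>0$. Then
$$|f'|\le\delta^{1/3},\qquad f''=\psi+O(1/|\log\delta|),\qquad|f'''|\le C/\delta.$$
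Expand $f(X_k+\Delta_k)-f(X_k)$, divide by $\mu$, and average. The left side telescopes, and the Taylor errors are $O(\sqrt\lambda)$. The term containing $\beta_k$ is $O(\delta^{1/3})$. With (9), this gives
$$\Big\langle\psi(X_k)\Big(1-\frac{\kappa X_k}{\delta+X_k}\Big)\Big\rangle\to0.$$
The inner bracket is at least $\delta/(\delta+X_k)$. Where $\psi\ne1$, this fraction is at most $\delta^{1/3}$. Hence $\langle\delta/(\delta+X_k)\rangle\to0$, and (9) gives $\langle a_kX_k\rangle\to\kappa/2$. Since $u_{k,i}g_{k,i}=a_kX_k$, the claim follows from (6).

*Case $\kappa>1$.* Fix $1<p<\min(\kappa,2)$, $K>0$, and $0<r\le\min\{1,(\kappa-p)/(2K)\}$. Let $f(x)=|x|^{1+p}/(1+p)$, whose second derivative is $(p-1)$-Hölder. On $\{X_j\le r,\ |\beta_j|\le K\}$, Taylor's formula and (9) give
$$\begin{aligned}\mu^{-1}E[f(X_{j+1})-f(X_j)\mid\mathcal F_j]&\le X_j^{p-1}\Big(\frac{p-\kappa}2+KX_j+\frac{\kappa\delta}{2(\delta+X_j)}\Big)+\frac\kappa2\chi_j+o(1)\\&\le\frac\kappa2(\delta^{p-1}+\chi_j)+o(1).\end{aligned}$$
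Consider $n$ consecutive windows of length $\ell_0$ ending at $k$. Sum this inequality from the first visit in these windows. Stop at $k$, or earlier if $X_j>r$ or $|\beta_j|>K$. On the event that a visit occurs, the stopped value of $f$ has expectation $o(1)$. By Markov's inequality and Lemmas 2 and 3,
$$P(X_k>r)\le\omega_n+C(n)/K+o(1).$$
The bound extends to every $r>0$ by monotonicity. Letting $\mu\to0$, then $K\to\infty$, and then $n\to\infty$ proves that the tap collapses. ∎

### 4.4. Excess MSE for held weights

While a weight is held, a small tap relaxes under a constant attraction. Its next sampled magnitude is approximately the previous one multiplied by $\mathcal E/\kappa$, where $\mathcal E$ is a standard exponential variable. Since $E\log\mathcal E=-\gamma$, this suggests the following threshold.

**Theorem 2.** *Consider held weights.*

*(i) If $\kappa>e^{-\gamma}$, every zero tap collapses and $N_{\rm eff}\to S$.*

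*(ii) If $\kappa<e^{-\gamma}$, every zero tap satisfies $\liminf_{\mu\to0}\langle v_{k,i}^2\rangle/\mu>0$. If also $\mathbf R=\mathbf I$ and $S<N$, then $\liminf N_{\rm eff}>S$.*

*Proof.* Put $Y_m=\delta+X_{mT}$. During period $m$, the attraction is the constant $a=\kappa/(2Y_m)$. Fix $\ell\le\min(\ell_0,c_0/2)$.

For $mT+\ell/\mu\le k\le(m+1)T$, consider the window of length $\ell$ ending at $k$. Let $K^*$ be the maximum of $X_j+|\beta_j|$ on it. By Lemma 2, $P(K^*>K)\le CK^{-6}$. Form $M$ from $\tilde B_t=B_{\mu k}-B_{\mu k-t}$, which is independent of $\mathcal F_{mT}$. If the window is regular and $K^*\le K$, then (8) gives
$$M(a+K)\le\delta+X_k\le2\delta+M(a-K)+\big(K+\tilde B_\ell-(a-K)\ell\big)_+.\tag{10}$$
The $\delta$ in the middle covers the difference between the discrete and continuous maxima. Below, averages of quantities indexed by $m$ are taken over $m$.

*(i)* We have $\log[\Gamma(1+\theta)\kappa^{-\theta}]=-\theta(\gamma+\log\kappa)+O(\theta^2)$. Choose $\theta\in(0,1)$ with $\Gamma(1+\theta)<\kappa^\theta$. For small $r$, put $V(y)=\min(y,r)^\theta$.

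Suppose first that $Y_m\le r$. Use (10) with $k=(m+1)T$ and $K=r^{-1/2}$, so that $2(a-K)\ge(\kappa-2\sqrt r)/Y_m$. By (B2) and subadditivity of $y^\theta$, the conditional $\theta$th moment of the right side of (10) is at most
$$(2\delta)^\theta+\frac{\Gamma(1+\theta)}{(\kappa-2\sqrt r)^\theta}Y_m^\theta+Ce^{-c/Y_m^2}\le(2\delta)^\theta+Y_m^\theta.$$
The exponential term arises because the Gaussian variable in (10) has mean at most $-c/Y_m$. The conditions for (10) fail with probability at most $Cr^3+o(1)$. Therefore
$$E[V(Y_{m+1})-V(Y_m);\,Y_m\le r]\le Cr^{\theta+3}+o(1).$$

If $Y_m>r$, then $V$ cannot increase. It decreases by at least $(1-2^{-\theta})r^\theta$ when $Y_{m+1}\le r/2$. Apply Lemma 3, with $r/5$ in place of $r$, to the last window of the period. For any $H$ and all sufficiently small $r$,
$$E[V(Y_{m+1})-V(Y_m);\,Y_m>r]\le-\frac{1-2^{-\theta}}{25}\,r^{\theta+2}\big(P(Y_m>r)-C/H\big).$$

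Add the two inequalities and average over $m$. The left side telescopes, so
$$\langle\mathbf 1\{Y_m>r\}\rangle\le C/H+Cr+o(1),$$
with $C$ independent of $H$ and $r$. By monotonicity in $r$, it follows that $Y_m\to0$ in time-averaged probability.

The upper bound in (10) now gives the same conclusion for $X_k$, except in the first $\ell/\mu$ steps of each period. These steps form a fraction at most $\ell/c_0$ of all times, and $\ell$ is arbitrarily small. Hence the tap collapses.

*(ii)* Suppose that $\langle X_k^2\rangle\to0$ along a sequence $\mu\to0$. For at least half of the times $k$ in period $m$, (10) and (B2) give
$$P(Y_m>r)\le P(\delta+X_k>y)+CK^{-6}+y(\ell^{-1/2}+\kappa/r+2K)+O(\mu).$$
Average, and let $\mu\to0$, $y\to0$, and $K\to\infty$ in this order. Thus $Y_m\to0$ in time-averaged probability.

Put $Z_m=\log(Y_{m+1}/Y_m)$. For fixed $\mu$, $E|\log Y_m|$ is bounded in $m$, so $\langle Z_m\rangle=0$.

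Given $Y_m$, the variable $M(a+K)/Y_m$ is distributed as the maximum of a Brownian motion with drift $-(\kappa/2+KY_m)$ over time $\ell/Y_m^2$. As $Y_m\to0$, it converges in law to $\mathcal E/\kappa$. Using (10) and then letting $K\to\infty$, we get
$$\liminf_{\mu\to0}\langle\mathbf 1\{Z_m>z\}\rangle\ge P(\log(\mathcal E/\kappa)>z)\quad\text{for every }z.\tag{11}$$

It remains to control the negative part of $Z_m$. For $0<x<1$, (10) and (B2) with $K=x^{-1/2}$ give
$$P(Z_m<\log x,\ \text{regular})\le Cx^3+E\big[xY_m(\ell^{-1/2}+2a+2x^{-1/2})\big]\le C\sqrt x.$$
Since $Z_m\ge-\log(Y_m/\delta)$, irregular windows contribute $O(\sqrt\mu\,|\log\delta|)=o(1)$ to the expected negative part. Integrate (11), using Fatou's lemma for $z>0$ and the last bound for $z<0$. This yields
$$0=\liminf\langle Z_m\rangle\ge E\log(\mathcal E/\kappa)=-\gamma-\log\kappa>0,$$
a contradiction.

Finally, $\mathbf u_k$ changes by $o(1)$ in $L^2$ over any fixed number of steps. Hence (A2) gives $-\langle u_{k,i}b_{k,i}\rangle=\langle u_{k,i}(\mathbf R\mathbf u_k)_i\rangle+o(1)$. For $\mathbf R=\mathbf I$, (5) and (6) become
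$$N_{\rm eff}=S+2\sum_{i:\,w_i=0}\langle u_{k,i}^2\rangle+o(1),$$
which proves the last assertion. ∎

### 4.5. Excess MSE for delayed weights

A sliding delay replays the entire past path of the weight. Near a visit, the accumulated weight diverges as $\delta\to0$. Its replay forces another visit one delay later, whatever the value of $\kappa$. Visits are therefore inherited, while the noise keeps adding new ones.

**Theorem 3.** *For delayed weights and every $\kappa>0$, every zero tap collapses and $N_{\rm eff}\to S$.*

*Proof.* Fix $\ell\le\min(\ell_0,c_0/2)$ and an integer $n$, and put $h=\ell/n$. For a target time $k$, consider the nonoverlapping windows
$$J_m=[k-md-2\ell/\mu,\ k-md],\qquad0\le m\le n.$$
With probability tending to one, all of them are regular.

*Step 1: a visit is repeated.* Let $t$ be the first visit in $J_m$, where $m\ge1$. On the event $t+h/\mu\le k-md$, we claim that $(t+d,\ t+d+h/\mu]$ contains a visit, except with probability $o(1)$.

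Suppose that $|\beta_j|\le K$ on $J_m$. By (8),
$$X_{t+j}\le\delta+\Lambda(\mu j),\qquad0\le j\le h/\mu,$$
where $\Lambda$ is formed as in (B3) from the increments of $B$ after $\mu t$. Since $t$ is a stopping time, the law of $\Lambda$ does not depend on $\mu$. The attraction accumulated one delay later satisfies
$$\mu\sum_{0\le j<h/\mu}a_{t+d+j}\ge\frac\kappa2\sum_{0\le j<h/\mu}\frac{\mu}{2\delta+\Lambda(\mu j)}.$$
Replacing $2\delta$ by any fixed $\delta'>0$ gives a lower bound for small $\mu$. This bound converges in law to $\frac\kappa2\int_0^hds/(\delta'+\Lambda(s))$. By (B3), the integral diverges as $\delta'\to0$. So the right side tends to infinity in probability. Lemma 2 allows us to remove the restriction $|\beta_j|\le K$ by letting $K\to\infty$.

On $J_{m-1}$, the maximum of $X_j$, the oscillation of $B$, and $\mu\sum|\beta_j|$ are bounded in probability. Therefore
$$X_{t+d}+D(t+d,\ t+d+h/\mu)\le0,$$
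except with probability $o(1)$. This forces the claimed visit.

*Step 2: the target window contains a visit.* By Lemma 3, the first half of one of $J_1,\dots,J_n$ contains a visit with probability at least $1-\omega_n-o(1)$. Apply Step 1 at most $n$ times. Each application moves the position of the first visit within its window to the right by at most $h/\mu$. The total shift is at most $\ell/\mu$, so Step 1 remains applicable. Thus $J_0$ contains a visit with probability at least $1-\omega_n-o(1)$.

*Step 3: collapse.* If $J_0$ is regular and contains a visit, (8) gives
$$X_k\le\delta+\max_{j\in J_0}(B_{\mu k}-B_{\mu j})+\mu\sum_{j\in J_0}|\beta_j|.$$
The right side has expectation at most $\delta+C\sqrt\ell$. Hence
$$P(X_k>r)\le\omega_n+C\sqrt\ell/r+o(1).$$
Let $\mu\to0$, then $n\to\infty$, and then $\ell\to0$. ∎

## 5. Examples

The values below follow from the theorems. No simulations are reported.

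*Example 1: Effect of the schedule.* Take i.i.d. binary input, $N=16$, $S=4$, and $\epsilon=\mu^{3/4}$. The standard LMS has $N_{\rm eff}\to16$. The table gives the limits for (1).

| Weights | Threshold | $\kappa=0.3$ | $\kappa=0.75$ | $\kappa=1.5$ |
|---|---|---|---|---|
| Current, or one step old | $1$ | $12.4$ | $7$ | $4$ |
| Held for $1/\mu$ steps | $e^{-\gamma}$ | $\liminf>4$ | $4$ | $4$ |
| Delayed by $1/\mu$ steps | $0$ | $4$ | $4$ | $4$ |

At $\kappa=0.3$, changing only the age of the weights lowers the limiting excess MSE by $4.9$ dB. Moreover, with delayed weights, any fixed positive value of $\rho/\mu^2$ gives the oracle limit at every fixed noise level.

*Example 2: Maximum sparsity level.* In [1], the possibility of improving on LMS is decided by the sign of
$$\alpha'=2\Big\langle\mathbf v_k^T\frac{\operatorname{sgn}(\mathbf w_k)}{\epsilon+|\mathbf w_{k-1}|}\Big\rangle=\frac4\kappa\langle\mathbf u_k^T\mathbf g_k\rangle,$$
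written here as a time average and before the sign approximation made there. Its values in [1] are obtained by simulation. Theorem 1 and (6) give
$$\alpha'\longrightarrow2(N-S)\min(1,1/\kappa).$$
Under (2), a single zero tap is therefore enough to outperform LMS, for every input satisfying (A2). The sign change tabulated in [1] concerns $\epsilon/(\sigma\sqrt\mu)\approx2.2$, which lies outside this regime.

## 6. Conclusions

The one-step delay of the reweighted $l_1$-norm penalized LMS algorithm has no leading-order effect on its excess MSE under (2). Older weights change the penalty needed to suppress the zero taps. Holding them lowers the threshold from $1$ to $e^{-\gamma}$, and delaying them removes it.

These are steady-state limits for a fixed channel with binary input and Gaussian noise. They give no rate in $\mu$ and do not address tracking. The critical case $\kappa=e^{-\gamma}$ for held weights and the ages between $\epsilon^2/\mu^2$ and $1/\mu$ remain open.
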